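# Linear-Quadratic Zero-Sum Mean-Field Type Games: NP-Hardness of Closed-Loop Solvability under Degenerate Common Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves a complexity lower bound for the discrete-time, discounted, linear-quadratic zero-sum mean-field type games of Carmona, Hamidouche, Laurière and Tan. In their formulation, policies are linear, and a pair of policies is admissible when the state it generates is square integrable after discounting. If the common noise may be degenerate or absent, deciding whether a closed-loop saddle point exists is shown to be strongly NP-hard. This holds with full observation, unconstrained gains, invertible input matrices, positive definite weights and stable discounted dynamics. It is also NP-hard to decide whether the Riccati equation of the game has a symmetric solution, not necessarily stabilizing, with the signs required of a saddle point. With nondegenerate noise, it remains NP-hard to tell whether the minimax value over admissible pairs is $-\infty$ or $+\infty$. Finally, an example without common noise has a unique open-loop saddle point, while its closed-loop saddle points take every real value.

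**Keywords.** Mean field type games, Zero sum games, Algebraic Riccati equations, Computational complexity.

## 1. Introduction

Mean-field type games describe a few decision makers who steer a large population and whose objectives depend on its distribution. Linear-quadratic (LQ) models are the standard tractable case. The game splits into one problem for the mean of the population and one for the fluctuations around it, and each is governed by a Riccati equation.

Carmona, Hamidouche, Laurière and Tan [5] carried out this analysis for zero-sum mean-field type games (ZSMFTG) in discrete time over an infinite horizon. They obtain a closed-loop saddle point when two algebraic Riccati equations have symmetric solutions that satisfy sign conditions and give admissible gains [5, Proposition 36 and Corollary 39]. They point out that the sign conditions involve the unknown solution, unlike their continuous-time analogues [5, Remark 37]. It is natural to ask whether their criterion can be extended to a necessary and sufficient one that can be checked efficiently.

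Characterizations are available when the gains must stabilize every initial state. Only the stabilizing Riccati solution is then relevant; see [3] for $H_\infty$ control, [16] for stochastic differential games and [10] for their mean-field version. Algorithms for computing such equilibria are studied in [17, 19]. The role of destabilizing strategies has long been known to be delicate [13]. In [5], admissibility is a property of the state process actually generated, and the noises are not assumed nondegenerate. The distinction matters particularly in mean-field models. Idiosyncratic noise averages out, so the mean is deterministic in the absence of common noise, however noisy each agent is.

The closest lower bounds concern restricted feedbacks. Blondel and Tsitsiklis [4] proved that stabilization with bounds on the entries of the gain is NP-hard. The same was recently proved for static output feedback without bounds [1, 2, 11, 12]. Both problems become easy when the gain is unconstrained and the whole state is observed. We know of no earlier hardness result for a zero-sum LQ game with unconstrained state feedback.

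In the present work, we associate with each 3-SAT formula a ZSMFTG that satisfies Assumptions 1 and 2 of [5] and has degenerate common noise. If the formula is satisfiable, the sufficient condition of [5] holds. Otherwise, every policy of the minimizer loses an unbounded amount against admissible replies. Hence, unless P = NP, no polynomial-time criterion covers all the games covered by [5] and still guarantees a saddle point. With nondegenerate noise, the same coefficients give minimax value $-\infty$ in the first case and $+\infty$ in the second.

The saddle points we construct are unstable in directions that the equilibrium mean never visits. We do not claim hardness for the existence of saddle points that stabilize every initial state. Nor do we treat the smaller, norm-constrained parameter set used by the algorithms of [5].

The proof uses the Kalman–Yakubovich–Popov lemma [14], the dualization and elimination arguments of robust control [6, 15], the indexing of Riccati solutions by invariant subspaces [9, 18], and Karp's graph of literal occurrences [8]. The new ingredient is a family of slowly rotating, lightly damped games. In this family, the solutions of the dual Riccati inequality form an approximate cube, and the sign conditions evaluate a formula at its vertices.

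Section 2 presents the model, and Section 3 derives a necessary condition for a finite minimax value. The games are constructed in Section 4 and analysed in Section 5, which ends with the main results, Theorem 11 and Corollary 12. Section 6 compares closed-loop and open-loop values, and Section 7 concludes.

## 2. Model and Problem Formulation

### 2.1. Mean-field problem

The state $x_t\in\mathbb R^d$ is driven by controls $u_{1,t},u_{2,t}\in\mathbb R^\ell$ through

$$
x_{t+1}=Ax_t+\bar A\bar x_t+\sum_{i=1,2}\big(B_iu_{i,t}+\bar B_i\bar u_{i,t}\big)+\epsilon^0_{t+1}+\epsilon^1_{t+1},\qquad x_0=\epsilon^0_0+\epsilon^1_0 .
$$

A bar over a process denotes its conditional expectation given the common noise $\epsilon^0$. All noise variables are independent and square integrable. Each sequence $(\epsilon^j_t)_{t\ge1}$ is identically distributed and centered. The variable $\epsilon^1_0$ is centered, so the initial mean is $\epsilon^0_0$.

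Write $y_t=x_t-\bar x_t$, $z_t=\bar x_t$ and $\tilde A=A+\bar A$, and define $\tilde B_i,\tilde Q,\tilde R_i$ likewise. For $\gamma\in(0,1)$, player 1 minimizes and player 2 maximizes

$$
\mathbb E\sum_{t\ge0}\gamma^t\Big[y_t^\top Qy_t+z_t^\top\tilde Qz_t+\sum_{i=1,2}(-1)^{i-1}\Big((u_{i,t}-\bar u_{i,t})^\top R_i(u_{i,t}-\bar u_{i,t})+\bar u_{i,t}^\top\tilde R_i\bar u_{i,t}\Big)\Big].
$$

The weights are symmetric, and $R_i,\tilde R_i\succ0$. A policy $\theta_i=(K_i,L_i)$ prescribes $u_{i,t}=(-1)^i(K_iy_t+L_iz_t)$. The resulting utility is denoted by $C(\theta_1,\theta_2)$.

**Definition 1** ([5, Section 5.1 and Definition 23]). A pair $(\theta_1,\theta_2)$ is *admissible* if $\mathbb E\sum_t\gamma^t|x_t|^2<\infty$. An admissible pair $(\theta_1^*,\theta_2^*)$ is a *closed-loop saddle point* if

$$C(\theta_1^*,\theta_2)\le C(\theta_1^*,\theta_2^*)\le C(\theta_1,\theta_2^*)$$

for all admissible pairs $(\theta_1^*,\theta_2)$ and $(\theta_1,\theta_2^*)$.

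We also consider the minimax value

$$
\bar v=\inf_{\theta_1}\ \sup\big\{C(\theta_1,\theta_2):(\theta_1,\theta_2)\text{ admissible}\big\}.
$$

When $B_2$ and $\tilde B_2$ are invertible, the inner set is never empty. If a closed-loop saddle point exists, then $\bar v<+\infty$.

### 2.2. Auxiliary games

The noises enter only through the matrices

$$
W^j=\mathbb E\big[\epsilon^j_0(\epsilon^j_0)^\top\big]+\frac{\gamma}{1-\gamma}\,\mathbb E\big[\epsilon^j_1(\epsilon^j_1)^\top\big],\qquad j=0,1 .
$$

Indeed, with $M=\sqrt\gamma(\tilde A-\tilde B_1L_1+\tilde B_2L_2)$, independence gives

$$\sum_t\gamma^t\,\mathbb E[z_tz_t^\top]=\sum_tM^tW^0(M^t)^\top,$$

and similarly for $y$. We call the common noise *degenerate* if $W^0$ is singular. Without common noise, $W^0=z_0z_0^\top$.

A *block* is a tuple $(A,B_1,B_2,Q,R_1,R_2;W)$. Given gains $(L_1,L_2)$ and a random vector $\xi$ with $\mathbb E[\xi\xi^\top]=W$, set $M=A-B_1L_1+B_2L_2$ and $\xi_t=M^t\xi$. The gains are admissible if $\sum_t\mathbb E|\xi_t|^2<\infty$, and their utility is

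$$
C(L_1,L_2)=\mathbb E\sum_{t\ge0}\xi_t^\top\big(Q+L_1^\top R_1L_1-L_2^\top R_2L_2\big)\xi_t .
$$

A ZSMFTG is the sum of two blocks that are played separately:

$$
(\sqrt\gamma A,\sqrt\gamma B_1,\sqrt\gamma B_2,Q,R_1,R_2;W^1)\quad\text{and}\quad(\sqrt\gamma\tilde A,\sqrt\gamma\tilde B_1,\sqrt\gamma\tilde B_2,\tilde Q,\tilde R_1,\tilde R_2;W^0).
$$

We call them the $y$-block and the $z$-block. Any two blocks of the same dimensions arise in this way. From now on, undecorated letters refer to a single block, with the discount absorbed.

### 2.3. Riccati equation and sufficient condition

For a symmetric matrix $P$, and with $z'=Az+B_1u_1+B_2u_2$, let

$$
q_P(z,u_1,u_2)=z^\top Qz+u_1^\top R_1u_1-u_2^\top R_2u_2+z'^\top Pz'-z^\top Pz .
$$

For admissible gains, telescoping yields

$$
C(L_1,L_2)=\operatorname{tr}(PW)+\mathbb E\sum_{t\ge0}q_P(\xi_t,-L_1\xi_t,L_2\xi_t).\tag{1}
$$

Put $B=[B_1,B_2]$, $R=\operatorname{diag}(R_1,-R_2)$ and $\mathcal N(P)=R+B^\top PB$. The Riccati equation and the sign conditions of [5] are

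$$
P=Q+A^\top PA-A^\top PB\,\mathcal N(P)^{-1}B^\top PA,\tag{2}
$$

$$
R_1+B_1^\top PB_1\succ0,\qquad R_2-B_2^\top PB_2\succ0.\tag{3}
$$

Condition (3) makes $\mathcal N(P)$ invertible. The associated gains are defined by

$$
\mathcal N(P)\begin{bmatrix}-L_1^*\\ L_2^*\end{bmatrix}+B^\top PA=0.\tag{4}
$$

The *sufficient condition* of [5] is that, for each block, (2)–(3) has a symmetric solution whose gains (4) are admissible. We need their verification argument in the following form.

**Lemma 2.** *If $P$ satisfies (2)–(3), then $C(L_1^*,L_2)\le\operatorname{tr}(PW)$ and $C(L_1,L_2^*)\ge\operatorname{tr}(PW)$ whenever the pair in question is admissible. In particular, $(L_1^*,L_2^*)$ is a saddle point if it is admissible.*

*Proof.* Completing the square gives $q_P(z,u_1,u_2)=w^\top\mathcal N(P)w$, where $w=(u_1+L_1^*z,\ u_2-L_2^*z)$. Apply (1) and (3). ∎

## 3. A necessary condition for a finite minimax value

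In this section, $d=\ell\ge2$, $B_1=B_2=I$ and $Q\succ0$. We write $G_i=R_i^{-1}$.

### 3.1. Frequency condition

Fix $L_1$. As a function of the current state $z$ and the next state $z'$, the running utility is

$$
\sigma(z,z')=z^\top(Q+L_1^\top R_1L_1)z-\big(z'-(A-L_1)z\big)^\top R_2\big(z'-(A-L_1)z\big).
$$

Real quadratic forms are extended to complex vectors as Hermitian forms.

**Lemma 3.** *Assume $W\neq0$. If $C(L_1,\cdot)$ is bounded above on the admissible replies, then*

$$
\sigma(v,\lambda v)\le0\qquad\text{for all }v\in\mathbb C^d\text{ and }|\lambda|=1.\tag{5}
$$

*Proof.* Suppose $\sigma(v,\lambda v)>0$. After a small perturbation, we may assume that $\lambda^2\ne1$ and that $v$ and its conjugate $\bar v$ are linearly independent.

Take a real vector $w\ne0$ in the range of $W$. There is a complex row vector $f$ with $fv=1$, $f\bar v=0$ and $fw\neq0$. This is clear if $w\notin\operatorname{span}(v,\bar v)$. Otherwise $w=cv+\bar c\bar v$ with $c\ne0$, and $fw=c$. Thus $\mathbb E|f\xi|^2>0$.

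For $0<r<1$, choose $L_2$ so that $M=2r\operatorname{Re}(\lambda vf)$. This matrix has spectral radius $r$, so the reply is admissible. For $t\ge1$,

$$
(\xi_t,\xi_{t+1})=c_te_r+\overline{c_te_r},\qquad c_t=(r\lambda)^tf\xi,\qquad e_r=(v,r\lambda v).
$$

If $Z$ is the matrix of $\sigma$, the running utility at time $t$ is

$$2|c_t|^2\sigma(e_r)+2\operatorname{Re}\big(c_t^2\,e_r^\top Ze_r\big).$$

Since $\lambda^2\neq1$, the expected sum of the second terms stays bounded as $r\uparrow1$. So does the term at $t=0$. Therefore

$$
C(L_1,L_2)=\frac{2r^2}{1-r^2}\,\mathbb E|f\xi|^2\,\sigma(v,r\lambda v)+O(1)\longrightarrow+\infty,
$$

a contradiction. ∎

We use the strict discrete-time Kalman–Yakubovich–Popov lemma, with state matrix $0$ and input matrix $I$.

**Lemma 4** ([14, Theorem 2]). *Let $\sigma$ be a real quadratic form on $\mathbb R^d\times\mathbb R^d$ such that $\sigma(v,\lambda v)<0$ for all $v\in\mathbb C^d\setminus\{0\}$ and $|\lambda|=1$. Then $\sigma(z,z')+z'^\top Pz'-z^\top Pz$ is negative definite for some real symmetric $P$.*

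### 3.2. Dual inequality

For a symmetric matrix $X$, define a quadratic form in $(p,p')\in\mathbb R^d\times\mathbb R^d$ by

$$
\hat q_X(p,p')=p^\top(X+G_1-G_2)p-p'^\top Xp'+(p'-A^\top p)^\top Q^{-1}(p'-A^\top p).
$$

The next lemma is an instance of dualization and elimination [6, 15]. We include the proof because $P$ will be indefinite.

**Lemma 5.** *Let $P$ be symmetric and invertible, and let $X=P^{-1}$. The following are equivalent.*

*(a) For some $L_1$, the form $(z,u_2)\mapsto q_P(z,-L_1z,u_2)$ is negative definite.*

*(b) $P\prec R_2$, and $\hat q_X$ is positive definite.*

*Proof.* The matrix $\mathcal D=\operatorname{diag}(-P,P,Q,R_1,-R_2)$ has $3d$ positive and $2d$ negative eigenvalues. The subspaces

$$
\mathcal G=\{(z,\ Az+u_1+u_2,\ z,\ u_1,\ u_2)\},\qquad \mathcal G^\perp=\{(p',\ -p,\ A^\top p-p',\ p,\ p)\}
$$

are orthogonal complements in $\mathbb R^{5d}$. The restriction of $\mathcal D$ to $\mathcal G$ is $q_P$, and that of $\mathcal D^{-1}$ to $\mathcal G^\perp$ is $\hat q_X$.

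Assume (a). Taking $z=0$ gives $P\prec R_2$. The form $\mathcal D$ is negative definite on a subspace $\mathcal V\subset\mathcal G$ of dimension $2d$. By Sylvester's law of inertia, it is positive definite on the $\mathcal D$-orthogonal complement $\mathcal D^{-1}\mathcal V^\perp$. Hence $\mathcal D^{-1}$ is positive definite on $\mathcal V^\perp\supset\mathcal G^\perp$.

Assume (b). Then $\mathcal D$ is positive definite on the $2d$-dimensional space $\mathcal D^{-1}\mathcal G^\perp$, whose $\mathcal D$-orthogonal complement is $\mathcal G$. So $q_P$ has $2d$ negative eigenvalues. Its $u_2$-block is $P-R_2\prec0$. Consequently $\max_{u_2}q_P$ is a form in $(z,u_1)$ that is negative definite on some $d$-dimensional subspace. After a small perturbation, this subspace is a graph $u_1=-L_1z$. ∎

## 4. Construction of the games

### 4.1. Encoding a formula

Let $\varphi$ be a formula in conjunctive normal form with $m\ge1$ clauses of three literals each. Take any $n\ge\max(3m+1,n_0)$, where $n_0$ is a sufficiently large absolute constant. All constants in the $O(\cdot)$ notation of Sections 4 and 5 are absolute.

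The indices $1,\dots,3m$ label the occurrences of literals, and the remaining indices up to $n$ are called *free*. Define two symmetric $n\times n$ matrices.

- The matrix $\Phi$ is block diagonal. It has a block $5I_3-2\mathbf 1\mathbf 1^\top$ for each clause and an entry $1$ for each free index.
- The matrix $\Psi$ has unit diagonal. Its entry $(j,k)$ is $-2$ if $j$ and $k$ are occurrences of complementary literals. All other entries vanish.

Thus $\|\Phi\|\le5$ and $\|\Psi\|\le2n$. For a set $S$ of indices, $\Phi_S$ denotes the principal submatrix, $\mathbb R^S$ the coordinate subspace, and $x_S$ the projection of $x$ on $\mathbb R^S$.

**Lemma 6.** *If $\varphi$ is satisfiable, there is a partition $\{1,\dots,n\}=S\sqcup T$ such that $S\neq\emptyset$, all free indices lie in $T$, $\Phi_S\succeq I$ and $\Psi_T=I$. If $\varphi$ is unsatisfiable, then for every partition, $\Phi_S$ or $\Psi_T$ has an eigenvalue at most $-1$.*

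*Proof.* Given a satisfying assignment, let $T$ consist of the free indices and one true occurrence from each clause. Then $\Psi_T=I$, and the eigenvalues of $\Phi_S$ are $1$ and $5$.

If $\varphi$ is unsatisfiable, then either $S$ contains a whole clause or $T$ contains a complementary pair. The indicator vector of that clause or pair has Rayleigh quotient $-1$. ∎

### 4.2. Coefficients

Set

$$
d=2n,\qquad \eta=n^{-4},\qquad h=n^{-10},\qquad \rho=1-n^{-13},\qquad \delta=1-\rho^2\le 2n^{-13}.
$$

Identify $\mathbb R^d=\mathbb R^n\times\mathbb R^n$ with $\mathbb C^n$, so that each index $j$ corresponds to a real plane. Let $V$ be the sum of the planes of the free indices. It is nonzero and has codimension $6m$.

Let $\Omega$ be the rational orthogonal matrix that multiplies the $j$-th complex coordinate by $(1+\mathrm ijh)/(1-\mathrm ijh)$, and put $a=\rho\,\Omega$. For real $s,t$,

$$
\Big|\frac{1+\mathrm it}{1-\mathrm it}-\frac{1+\mathrm is}{1-\mathrm is}\Big|=\frac{2|t-s|}{\sqrt{(1+t^2)(1+s^2)}}.
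$$

Hence the $2n$ eigenvalues of $\Omega$ are at mutual distance at least $h$, and $\|I-a\|=O(n^{-9})$.

With $D=I-\eta(\Phi+\Psi+\tfrac12I)$, define

$$
F=\begin{pmatrix}\eta\Phi&0\\0&-8\eta^{-1}I\end{pmatrix},\qquad
H=\begin{pmatrix}D+\eta\Psi&D-\eta\Psi\\D-\eta\Psi&D+\eta\Psi\end{pmatrix},\qquad U=(I-\delta F)^{-1}.
$$

We will use the identities $U=I+\delta FU$ and

$$
\begin{pmatrix}x+w\\x-w\end{pmatrix}^{\!\top}H\begin{pmatrix}x+w\\x-w\end{pmatrix}=4x^\top Dx+4\eta\,w^\top\Psi w.\tag{6}
$$

Finally, let

$$
G=F-aFUa^\top,\qquad G_2=I-F-H,\qquad G_1=G_2+G .
$$

The block associated with $\varphi$ has coefficients

$$
A=aU,\qquad B_1=B_2=I,\qquad Q=\delta U,\qquad R_1=G_1^{-1},\qquad R_2=G_2^{-1}.\tag{7}
$$

**Lemma 7.** *We have $Q,G_1,G_2\succ0$, $\|A\|<1$ and $\|G\|\le\eta/8$.*

*Proof.* Since $F\preceq5\eta I$, we have $0\prec U\preceq(1-5\eta\delta)^{-1}I$. This gives $Q\succ0$. It also gives $\|A\|<1$, because $1-\rho\ge\delta/2>5\eta\delta$.

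Next, $\|F\|=8n^4$ and $G=F-aFa^\top-\delta aF^2Ua^\top$. Therefore

$$
\|G\|\le2\|I-a\|\,\|F\|+\delta\|F\|^2\|U\|=O(n^{-5})\le\eta/8.
$$

Finally,

$$
G_2=\begin{pmatrix}\frac\eta2I&-(D-\eta\Psi)\\-(D-\eta\Psi)&8\eta^{-1}I+\eta\Phi+\frac\eta2I\end{pmatrix},\qquad \|D-\eta\Psi\|=1+O(n^{-3}).\tag{8}
$$

The value of this form at $(x,x')$ is at least

$$\tfrac\eta2|x|^2-\tfrac52|x||x'|+7\eta^{-1}|x'|^2\ \ge\ \tfrac\eta4\big(|x|^2+|x'|^2\big).$$

So $G_2\succeq\frac\eta4I$ and $G_1\succeq\frac\eta8I$. ∎

### 4.3. Solutions of the dual inequality

The coefficients (7) satisfy

$$Q^{-1}=\delta^{-1}I-F,\qquad Q^{-1}A^\top=\delta^{-1}a^\top,\qquad G+AQ^{-1}A^\top=F+\delta^{-1}aa^\top.$$

With the change of variable $X=Y-F$, it follows that

$$
\hat q_{Y-F}(p,p')=p^\top Yp-p'^\top Yp'+\delta^{-1}|p'-a^\top p|^2.\tag{9}
$$

This form does not depend on the clauses. The next lemma shows that the matrices $Y$ making it nonnegative lie close to an $n$-dimensional cube.

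**Lemma 8.** *If (9) is positive semidefinite, then $0\preceq Y\preceq I$. Moreover, $\|Y-Y_0\|\le8n^{-2}$ for a matrix $Y_0$ that acts on the $j$-th plane as a scalar $\upsilon_j\in[0,1]$.*

*Proof.* Taking $p'=a^\top p$ gives $Y\succeq aYa^\top$, and iterating gives $Y\succeq0$. Taking $p=ap'$ gives $Y\preceq a^\top Ya+\delta I$. Hence $\lambda_{\max}(Y)\le\rho^2\lambda_{\max}(Y)+\delta$, that is, $Y\preceq I$.

The positive semidefinite matrix $Y-\rho^2\Omega Y\Omega^\top$ has trace $\delta\operatorname{tr}Y\le\delta d$. In the Frobenius norm, this implies

$$
\|Y-\Omega Y\Omega^\top\|_{\mathrm F}\le\delta d+\delta\|Y\|_{\mathrm F}\le4n\delta .
$$

Work in an orthonormal eigenbasis of $\Omega$, with eigenvalues $\omega_k$. The entries of $Y-\Omega Y\Omega^\top$ are $(1-\omega_k\bar\omega_l)Y_{kl}$. The off-diagonal part of $Y$ therefore has norm at most $4n\delta/h\le8n^{-2}$.

Let $Y_0$ be the diagonal part. The eigenvectors come in conjugate pairs, one pair for each plane. Since $Y$ is real and symmetric, the two diagonal entries in each pair agree. ∎

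## 5. Closed-loop solvability

### 5.1. Satisfiable formulas

**Proposition 9.** *Suppose that $\varphi$ is satisfiable, and consider the block (7).*

*(i) Conditions (2)–(3) have a symmetric solution. Its gains are admissible whenever the range of $W$ is contained in $V$.*

*(ii) If $W\succ0$, then $\inf_{L_1}\sup_{L_2}C(L_1,L_2)=-\infty$, where the supremum is over admissible replies.*

*Proof.* Take $S,T$ from Lemma 6. Let $\Pi$ be the orthogonal projection on the planes indexed by $T$, which commutes with $a$. Set $X=\Pi-F$.

*Step 1: the sign conditions.* Consider the vectors $(x,0)$ with $x\in\mathbb R^S$. By (8) and Lemma 7, the value of the form $X+G_1$ at such a vector is at most

$$-\eta\,x^\top\Phi x+\tfrac58\eta|x|^2\le-\tfrac38\eta|x|^2.$$

Consider next the vectors $(x+w,x-w)$ with $x\in\mathbb R^n$ and $w\in\mathbb R^T$. By (6), the form $X-G_2=H-(I-\Pi)$ takes there the value

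$$
4x^\top Dx+4\eta\,w^\top\Psi w-2|x_S|^2\ge|x|^2+4\eta|w|^2 .
$$

These two subspaces have dimensions $|S|$ and $n+|T|$, which add up to $d$. Every symmetric matrix between $X-G_2$ and $X+G_1$ is negative definite on the first and positive definite on the second, so it is invertible.

In particular, $P=X^{-1}$ exists. For all $\tau\in[0,1]$, the symmetric matrices

$$
R_1+\tau P=R_1(X+\tau G_1)P,\qquad R_2-\tau P=R_2(X-\tau G_2)P
$$

are invertible. They are positive definite at $\tau=0$, hence also at $\tau=1$. This is (3).

*Step 2: the Riccati equation.* Let $b=\rho\,\Omega\Pi+\rho^{-1}\Omega(I-\Pi)$, so that $a^\top b=I-\delta\Pi$. Then

$$
\begin{aligned}
(X+G)b&=a\Pi-aFU(I-\delta\Pi)=aU(\Pi-F)=AX,\\
QX+A^\top b&=\delta U(\Pi-F)+U(I-\delta\Pi)=I.
\end{aligned}\tag{10}
$$

Put $L_i^*=G_ibP$. By the first identity, the closed-loop matrix is $M=A-GbP=XbP$. Hence $R_iL_i^*=PM$ for $i=1,2$, which is (4). The right-hand side of (2) is therefore $Q+A^\top PM=Q+A^\top bP$. This equals $P$ by the second identity.

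*Step 3: admissibility.* The space $V$ is invariant under $X$ and $b$. On $V$ we have $b=a$, because the free indices lie in $T$. Thus $M$ preserves $V$ and has spectral radius $\rho<1$ there. This proves (i).

*Step 4: proof of (ii).* The form (9) equals $\delta^{-1}|p'-a^\top p|^2$ for $Y=0$, and $\delta^{-1}|p-ap'|^2$ for $Y=I$. These two forms have no common nonzero root, so (9) is positive definite for $Y=I/2$. Splitting the coordinates between $S$ and $T$ shows that it is positive semidefinite for $Y=\Pi$. By convexity, it is positive semidefinite for $Y_\tau=\Pi+\tau(I-\Pi)$, $\tau\in[0,1]$.

The matrix $Y_\tau-F$ is invertible and has a negative eigenvalue at $\tau=0$, since $S\ne\emptyset$. It is positive definite at $\tau=1$. Let $\tau_*$ be the first value at which it is singular. On $[0,\tau_*)$, the matrix $P_\tau=(Y_\tau-F)^{-1}$ is nonincreasing and unbounded. Hence $P_\tau\preceq P\prec R_2$ and, since $W\succ0$, $\operatorname{tr}(P_\tau W)\to-\infty$ as $\tau\uparrow\tau_*$.

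Move $Y_\tau$ slightly towards $I/2$. This yields matrices $P'$ that satisfy Lemma 5(b), with $\operatorname{tr}(P'W)$ arbitrarily negative. For the gain $L_1$ given by Lemma 5(a), identity (1) shows that $C(L_1,L_2)\le\operatorname{tr}(P'W)$ for all admissible replies. ∎

### 5.2. Unsatisfiable formulas

The converse has to cover every gain, including those that do not come from a Riccati solution.

**Proposition 10.** *If some gain $L_1$ satisfies (5) for the block (7), then $\varphi$ is satisfiable.*

*Proof. Step 1: a dual certificate.* For $\mu\in(0,1)$, replace $R_2$ by $R_2/\mu$. Condition (5) and $Q\succ0$ force $\lambda v\ne(A-L_1)v$ when $v\ne0$ and $|\lambda|=1$. The replacement therefore makes (5) strict.

Lemma 4 gives a symmetric $P_\mu$ satisfying Lemma 5(a) for the modified block. By strictness, we may take $P_\mu$ invertible. Write $P_\mu^{-1}=X_\mu=Y_\mu-F$. Lemma 5 and (9) give $P_\mu\prec R_2/\mu$ and

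$$
p^\top\big(Y_\mu+(1-\mu)G_2\big)p-p'^\top Y_\mu p'+\delta^{-1}|p'-a^\top p|^2\ge0.\tag{11}
$$

For $0\le\tau\le\mu$, the matrix $X_\mu-\tau G_2=G_2(R_2-\tau P_\mu)X_\mu$ is invertible. Thus $X_\mu$ and $X_\mu-\mu G_2$ have the same number of negative eigenvalues.

The matrices $Y_\mu$ are bounded uniformly in $\mu$. Indeed, taking $p=0$ in (11) gives $Y_\mu\preceq\delta^{-1}I$. Taking $p'=a^\top p$ gives $Y_\mu\succeq aY_\mu a^\top-G_2$, whence $\lambda_{\min}(Y_\mu)\ge-\|G_2\|/\delta$.

Choose a sequence $\mu\uparrow1$ along which $Y_\mu\to Y$ and the number of negative eigenvalues is a constant $k$. Then (9) is positive semidefinite at $Y$, so Lemma 8 applies. Moreover, $Y-F$ has at least $k$ nonpositive eigenvalues, and $Y-F-G_2=H-(I-Y)$ has at least $2n-k$ nonnegative ones. Hence there are subspaces $\mathcal S$ and $\mathcal T$, of dimensions $k$ and $2n-k$, such that

$$
Y\preceq F\ \text{ on }\mathcal S,\qquad I-Y\preceq H\ \text{ on }\mathcal T.\tag{12}
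$$

*Step 2: rounding.* With the scalars $\upsilon_j$ of Lemma 8, let $T=\{j:\upsilon_j>1/2\}$, and let $S$ be its complement.

For $s=(x,x')\in\mathcal S$, the bounds $0\preceq Y\preceq I$ and (12) give

$$
|Ys|^2+8\eta^{-1}|x'|^2\le s^\top Ys+8\eta^{-1}|x'|^2\le\eta\,x^\top\Phi x\le5\eta|x|^2 .
$$

In particular $|x'|\le|x|$. So the map $s\mapsto x$ is injective, and its image $\mathcal S_0\subset\mathbb R^n$ has dimension $k$. Every $x\in\mathcal S_0$ satisfies

$$
x^\top\Phi x\ge0,\qquad |x_T|\le2|Y_0s|\le2|Ys|+16n^{-2}|s|=O(n^{-2})\,|x|.\tag{13}
$$

The space $\mathcal T_0=\{x\in\mathbb R^n:(x,-x)\in\mathcal T\}$ has dimension at least $n-k$. For $s=(x,-x)\in\mathcal T$, (6) and (12) give

$$
|(I-Y)s|^2\le s^\top(I-Y)s\le4\eta\,x^\top\Psi x\le8n^{-3}|x|^2 .
$$

Hence every $x\in\mathcal T_0$ satisfies

$$
x^\top\Psi x\ge0,\qquad |x_S|\le2|(I-Y_0)s|=O(n^{-3/2})\,|x|.\tag{14}
$$

*Step 3: counting dimensions.* By (13) and (14), the projections $\mathcal S_0\to\mathbb R^S$ and $\mathcal T_0\to\mathbb R^T$ are injective. Since $\dim\mathcal S_0+\dim\mathcal T_0\ge n=|S|+|T|$, both are bijective.

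Let $v\in\mathbb R^S$ be a unit vector. There is $w\in\mathbb R^T$ with $v+w\in\mathcal S_0$, and (13) gives $|w|=O(n^{-2})$. Therefore

$$v^\top\Phi v\ge-\|\Phi\|\big(2|w|+|w|^2\big)=-O(n^{-2}).$$

In the same way, (14) and $\|\Psi\|\le2n$ give $v^\top\Psi v\ge-O(n^{-1/2})$ for every unit vector $v\in\mathbb R^T$. For $n\ge n_0$, all eigenvalues of $\Phi_S$ and $\Psi_T$ thus exceed $-1$. By Lemma 6, $\varphi$ is satisfiable. ∎

### 5.3. Lower bound

Let $\mathscr C$ be the class of ZSMFTG with rational data such that:

- $\gamma=1/4$, $\gamma\|A\|^2<1$ and $\gamma\|\tilde A\|^2<1$;
- $\ell=d$, and $B_i,\tilde B_i$ are invertible;
- $Q,\tilde Q,R_i,\tilde R_i$ and $W^1$ are positive definite.

Here the letters are those of Section 2.1. These games satisfy Assumptions 1 and 2 of [5].

**Theorem 11.** *Let $\varphi$ have $m$ clauses, and let $n\ge\max(3m+1,n_0)$. In time polynomial in $n$, one can compute all the data except $W^0$ of a game in $\mathscr C$ of dimension $d=2n$, and a coordinate subspace $V\neq\{0\}$ of codimension $6m$, with the following properties. All numerators and denominators are bounded by a fixed polynomial in $d$, and:*

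1. *If $\varphi$ is satisfiable, then (2)–(3) has a symmetric solution for both blocks. When the range of $W^0$ lies in $V$, the sufficient condition of [5] holds and a closed-loop saddle point exists. When $W^0\succ0$, we have $\bar v=-\infty$.*
2. *If $\varphi$ is unsatisfiable, then (2)–(3) has no symmetric solution for the $z$-block. For every $W^0\ne0$, we have $\bar v=+\infty$, and there is no closed-loop saddle point.*

*Proof.* Take $(0,I,I,I,I,2I;I)$ as the $y$-block. The matrix $P=I$ satisfies (2)–(3) for this block, and its gains are zero and admissible. Also, every $K_1$ has the admissible reply $K_2=K_1$.

Take (7) as the $z$-block. The game belongs to $\mathscr C$ by Lemma 7, and part 1 follows from Proposition 9 and Lemma 2.

Suppose that $\varphi$ is unsatisfiable and $W^0\neq0$. By Proposition 10 and Lemma 3, the utility of the $z$-block is unbounded above against every $L_1$. Hence $\bar v=+\infty$. A solution of (2)–(3) would contradict this unboundedness, by Lemma 2.

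It remains to bound the data. Substitute $u_i=G_iv_i$ in the $z$-block. This invertible change of controls preserves utilities, admissibility and (2)–(3), and it turns the pair $(B_i,R_i)$ into $(G_i,G_i)$. The only matrix inverse left in the construction is $U$. Up to a permutation of coordinates, $U$ and $a$ are each block diagonal with blocks of size at most three. Every entry of the game is thus obtained from integers of size $O(n)$ by a bounded number of arithmetic operations. ∎

**Corollary 12.** *The following problems are strongly NP-hard on $\mathscr C$.*

*(i) Decide whether a closed-loop saddle point exists. This holds already for games with a deterministic initial mean and no common noise.*

*(ii) Decide whether the Riccati equation (2) of the $z$-block has a symmetric solution satisfying (3).*

*(iii) Distinguish $\bar v=-\infty$ from $\bar v=+\infty$ when $W^0=W^1=I$.*

*Any property that is implied by the sufficient condition of [5] and implies $\bar v<+\infty$ is also NP-hard to decide on $\mathscr C$. Under the exponential time hypothesis, none of these problems can be solved in time $2^{o(d)}$ times a polynomial in the input length.*

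*Proof.* Apply Theorem 11 with $n=\max(3m+1,n_0)$. Take $W^0=I$ for (iii). In the other cases, take $W^0=z_0z_0^\top$ for a coordinate vector $z_0\in V$. We have $d=O(m)$, and the exponential time hypothesis excludes a $2^{o(m)}$ algorithm for 3-SAT [7]. ∎

**Remark 13.** A small degeneracy is enough for (i). Fix $\alpha\in(0,1)$, increase $n$ to at least $(6m)^{1/\alpha}$, and let $W^0$ be the projection on $V$. The reduction is still polynomial, and the kernel of $W^0$ has dimension at most $d^\alpha$.

**Remark 14.** The hardness of (ii) comes from the sign conditions, which are the discrete-time feature noted in [5, Remark 37]. For every formula, equation (2) for the block (7) has the positive definite stabilizing solution $P=(I-F)^{-1}$. To see this, take $\Pi=I$ in (10). The first identity shows that $X+G$ is invertible, so $\det\mathcal N(P)=\det R\,\det(I+GP)\ne0$. Step 2 of Proposition 9 then applies, with $M$ similar to $a$.

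## 6. Closed-loop and open-loop values

The Riccati saddle points are related to open-loop equilibria in [5, Section 6]. In this section, we show that equality of the values does not extend to all closed-loop saddle points. For comparison, we first recall the classical argument for nondegenerate noise.

**Lemma 15.** *If $W\succ0$, all closed-loop saddle points of a block have the same value.*

*Proof.* Admissibility now means that $M$ has spectral radius less than one, which is an open condition. Let $\mathbf L$ stack the gains $-L_1,L_2$ of a saddle point, and let $P$ solve $P=Q+\mathbf L^\top R\mathbf L+M^\top PM$. By (1), the gradient of the utility at $\mathbf L$ is

$$2\big(R\mathbf L+B^\top PM\big)\sum_tM^tW(M^t)^\top.$$

It vanishes, so $R\mathbf L+B^\top PM=0$. Consequently $P=Q+\mathbf L'^\top R\mathbf L+M'^\top PM$ for any $\mathbf L'$, where $M'=A+B\mathbf L'$.

If $\mathbf L'$ is a second saddle point, its matrix $P'$ satisfies the same equation, by symmetry and transposition. Hence $P-P'=M'^\top(P-P')M$, and iterating gives $P=P'$. Both values equal $\operatorname{tr}(PW)$. ∎

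**Proposition 16.** *There is a ZSMFTG with $d=3$, $\ell=2$, $W^1\succ0$ and no common noise that has the following properties. It is uniformly convex-concave in open-loop controls and has a unique open-loop saddle point. It satisfies the sufficient condition of [5] with stabilizing gains. Every real number is the value of one of its closed-loop saddle points.*

*Proof.* Give both blocks the coefficients

$$
A=\operatorname{diag}(\tfrac12,0,0),\qquad B_1=B_2=\begin{pmatrix}0\\ I_2\end{pmatrix},\qquad Q=\operatorname{diag}(0,2,-2),
$$

$$
R_1=\operatorname{diag}(1,5),\qquad R_2=\operatorname{diag}(5,1).
$$

Take $W^1=I$ and $z_0=(1,0,0)$. The matrix $P=Q$ satisfies (2)–(3), and its gains are zero. Up to a constant, the utility of adapted square-integrable open-loop controls is

$$
\mathbb E\sum_t\gamma^t\Big(3|u_{1,t}|^2-3|u_{2,t}|^2+2u_{1,t}^\top\operatorname{diag}(2,-2)\,u_{2,t}\Big).
$$

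It is uniformly convex-concave, and zero is its unique saddle point.

Keep zero gains in the $y$-block. In the $z$-block, the first coordinate of $\xi_t$ is $r_t=2^{-t}$. Call the second coordinate $s_t$, and let $v_{i,t}$ be the control of player $i$ acting on it. Then $s_0=0$ and $s_{t+1}=v_{1,t}+v_{2,t}$. This coordinate contributes $\sum_t(2s_t^2+v_{1,t}^2-5v_{2,t}^2)$ to the utility.

For $c\in\mathbb R$, consider the feedbacks

$$
v_{1,t}=cr_t+\tfrac52s_t,\qquad v_{2,t}=-cr_t-\tfrac12s_t .
$$

They give $s\equiv0$ and a contribution of $-16c^2/3$. Any admissible deviation produces a square-summable sequence $s$ with $s_0=0$. For such a sequence, $\sum_tr_t(s_{t+1}-2s_t)=0$, and this cancels the terms linear in $s$ in both computations below.

If player 1 deviates, the contribution is

$$
-\tfrac{16}3c^2+\sum_t\Big[\tfrac34s_t^2+\big(s_{t+1}+\tfrac12s_t\big)^2\Big]\ \ge\ -\tfrac{16}3c^2 .
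$$

If player 2 deviates, it is

$$
-\tfrac{16}3c^2+\sum_t\Big[\tfrac{33}4s_t^2-5\big(\tfrac52s_t-s_{t+1}\big)^2\Big]\ \le\ -\tfrac{16}3c^2 ,
$$

because the triangle inequality in $\ell^2$ gives $\sum_t(\frac52s_t-s_{t+1})^2\ge\frac94\sum_ts_t^2$.

The third coordinate carries the same scalar game, with the players exchanged and the sign reversed. With a parameter $c'$, it contributes $16c'^2/3$. The inequalities above hold for arbitrary square-summable deviations, so they cover gains that couple the coordinates. We obtain saddle points of the $z$-block with values $\frac{16}3(c'^2-c^2)$, and these fill the real line. ∎

## 7. Conclusion

Unless P = NP, the Riccati criterion of [5] cannot be extended to a polynomial-time characterization of closed-loop solvability in the generality of that model. The criterion itself is NP-hard to check when the common noise may be degenerate, and closed-loop saddle points then need not share a value. Nondegenerate noise restores uniqueness of the saddle value, but the minimax value over admissible pairs remains NP-hard to compute. We leave open whether these problems belong to NP, and whether they stay hard when the dimension $\ell$ of the controls is fixed.
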